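# The Rank and Sample Complexity of Similarity Operators for Multi-category Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that some bounded operator on a Hilbert space distinguishes, with margin $\gamma$, the pairs from a common category and the pairs from different categories of a $K$-category task. We ask what rank is needed to represent this similarity, and how many labeled pairs are needed to learn a representing operator. The two questions have the same answer, which changes at three critical margins. For $K\ge 3$ both quantities are infinite if $\gamma\le 1/3$, of order $K^2$ if $1/3<\gamma\le 3/7$, and of order $K$ if $\gamma\ge 1/\sqrt5$. In the remaining interval they are polynomially larger than $K$ and polynomially smaller than $K^2$. Without the restriction to operators, $O(K\log K)$ pairs suffice at every positive margin.

**Keywords:** learning similarity, metric learning, dimension reduction, sample complexity

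## 1. Introduction

A finite number of categories should not need many dimensions to be told apart. Discriminant analysis represents $K$ categories in $K-1$ dimensions, and learned similarities seem to behave in a comparable way. The operators trained by Maurer (2008) act on an infinite-dimensional feature space, yet in none of his six experiments does the essential rank exceed the number of training categories.

His risk bounds make no use of the categories. They hold for any source of labeled pairs, and they are informative when a good operator of small Hilbert-Schmidt norm exists. One might hope that this last condition comes for free when similarity means membership in a common category. This paper determines when it does.

### 1.1 The Framework

Let $H$ be a real, separable, infinite-dimensional Hilbert space and let $\mathcal X=\{x\in H:\|x\|\le 1/2\}$. A *task* is a family of disjoint Borel sets $C_1,\dots,C_K\subseteq\mathcal X$, the *categories*. Empty categories are allowed and ignored. An operator $T$ *separates* the task with margin $\gamma\in(0,1)$ if
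$$\|Tx-Tx'\|^2\le 1-\gamma\ \text{ within categories},\qquad \|Tx-Tx'\|^2\ge 1+\gamma\ \text{ across categories}.$$

**Assumption 1:** The task is separated with margin $\gamma$ by an unknown operator $T$ of operator norm $\|T\|_\infty\le L$. We write $\mathcal T_K$ for the class of these tasks.

The operator need not be compact, so the assumption gives no control of its rank or Hilbert-Schmidt norm.

**Assumption 2:** The learner receives $m$ independent draws from a *pair oracle* of the task. This is any probability measure $\rho$ on triplets $(x,x',r)$ with $x,x'\in\bigcup_kC_k$, where $r=1$ if the two inputs share a category and $r=-1$ otherwise.

As in Maurer (2008), the risk of an operator is
$$R(T)=\Pr_{(x,x',r)\sim\rho}\left\{r\left(1-\|Tx-Tx'\|^2\right)\le0\right\}.$$
Fix a reduced margin $\gamma'>0$ and an accuracy $\epsilon\in(0,1/2)$. We study two quantities.

- The *rank* $d(K)$ is the least $d$ such that every task in $\mathcal T_K$ is separated with margin $\gamma'$ by an operator of rank at most $d$, of any norm.
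- The *sample complexity* $m(K)$ is the least $m$ such that some learner returns an operator of expected risk at most $\epsilon$, for every task in $\mathcal T_K$ and each of its oracles. The learner may be randomized and may return any bounded operator.

### 1.2 Three Critical Margins

Constants in asymptotic statements about $K$ may depend on $\gamma,L,\gamma'$ and $\epsilon$.

**Theorem 1** *Let $0<\gamma<1$, let $L$ be large enough in terms of $\gamma$, and let $\gamma'$ be small enough in terms of $\gamma$ and $L$. For $K\ge3$, both $d(K)$ and $m(K)$ are*

*(i) infinite, if $\gamma\le1/3$;*

*(ii) $\Theta(K^2)$, if $1/3<\gamma\le3/7$;*

*(iii) $\Omega(K^{1+\alpha_1})$ and $O(K^{1+\alpha_2})$, if $3/7<\gamma<1/\sqrt5$, where $0<\alpha_1\le\alpha_2<1$ depend only on $\gamma$, and $\alpha_2\to0$ as $\gamma\uparrow1/\sqrt5$;*

*(iv) $\Theta(K)$, if $\gamma\ge1/\sqrt5$. If $\gamma>1/\sqrt5$, then $d(K)\le K-1$.*

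*For two categories, $m(2)$ is finite if and only if $\gamma>1/5$, and rank one then suffices.*

The upper bounds hold for every $L$. Those on $m(K)$ are all attained by the hard-margin version of Maurer's algorithm, which does not need to know $K$. We do not determine the exact order of growth in (iii).

It is convenient to measure the margin by
$$s=\frac{1+\gamma}{1-\gamma},$$
so that $\sqrt s$ is the ratio of the distance between categories to their diameter. The margins $1/5$, $1/3$, $3/7$, $1/\sqrt5$ correspond to $s=3/2,\ 2,\ 5/2,\ \varphi^2$, where $\varphi=(1+\sqrt5)/2$. Thus $K-1$ dimensions suffice once the ratio exceeds the golden ratio, and below the golden ratio no multiple of $K$ suffices.

### 1.3 Other Hypotheses and Other Oracles

Two further results locate the source of the difficulty. If the learner may return an arbitrary rule on pairs, $O(K\log K)$ examples suffice for every $\gamma>0$. Operators are therefore statistically optimal, up to a logarithm, exactly when $\gamma\ge1/\sqrt5$. If instead the two inputs of a pair are drawn independently, the threshold at $1/3$ remains, and $O(K)$ examples suffice above it.

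Section 2 collects preliminaries. Sections 3 and 4 prove the upper and lower bounds of Theorem 1, Section 5 proves the two results just mentioned, and Section 6 discusses the literature.

## 2. Notation and Preliminary Results

We write $\|\cdot\|_2$ for the Hilbert-Schmidt norm, $P_V$ for the orthogonal projection onto $V$, $Q_x$ for the operator $z\mapsto\langle z,x\rangle x$, and $\overline{\mathrm{co}}$ for the closed convex hull. We also set $\beta=1/(2\varphi)$, so that
$$1+2\beta=\varphi,\qquad 2+2\beta=3-4\beta^2=\varphi^2. \tag{1}$$
The appendix lists the recurring symbols.

### 2.1 Systems of Sets

**Definition 2** *For $s>1$, an $s$-system is a family $D_1,\dots,D_K\subset H$ of sets of diameter at most $1$, such that $\|x-y\|^2\ge s$ whenever $x\in D_k$, $y\in D_l$ and $k\ne l$.*

A task in $\mathcal T_K$ gives the $s$-system $D_k=TC_k/\sqrt{1-\gamma}$, whose union has diameter at most $L/\sqrt{1-\gamma}$.

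**Lemma 3** *In an $s$-system one can assign to each $p\in\overline{\mathrm{co}}\,D_k$ a number $v(p)\in[0,1/2]$ such that, for $x\in D_k$, $y\in D_l$, $q\in\overline{\mathrm{co}}\,D_l$ and $l\neq k$,*
$$\|x-p\|^2\le1-v(p),\qquad\|y-p\|^2\ge s-v(p),\qquad\|p-q\|^2\ge s-v(p)-v(q).$$

**Proof** With $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$, independent random vectors satisfy
$$\mathbb E\|X-Y\|^2=\|\mathbb EX-\mathbb EY\|^2+\operatorname{Var}X+\operatorname{Var}Y. \tag{2}$$
Taking $Y$ to be a copy of $X$ shows that a random vector in $D_k$ has variance at most $1/2$. For each $p$ fix finitely valued $X_n\in D_k$ with $\mathbb EX_n\to p$ and convergent variances, and let $v(p)$ be the limit of the variances. The three inequalities are limits of (2). ■

We use two consequences. First, the closed convex hulls of $D_k$ and $D_l$ are weakly compact, so they have a nearest pair $p,q$. The unit vector $n_{kl}=(q-p)/\|q-p\|$ satisfies $\langle x-p,n_{kl}\rangle\le0\le\langle y-q,n_{kl}\rangle$, whence
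$$\langle y-x,n_{kl}\rangle\ge\|q-p\|\ge\sqrt{s-1}\qquad(x\in D_k,\ y\in D_l). \tag{3}$$

Second, by Jung's theorem for Hilbert spaces (Routledge, 1952), a set of diameter at most $1$ lies in a closed ball of radius $1/\sqrt2$. Projecting the center of such a ball onto $\overline{\mathrm{co}}\,D_k$ does not increase its distance to any point of $D_k$. We obtain *centers* $c_k\in\overline{\mathrm{co}}\,D_k$ with
$$\|x-c_k\|^2\le\tfrac12,\qquad\|y-c_k\|^2\ge s-\tfrac12\qquad(x\in D_k,\ y\in D_l,\ l\ne k). \tag{4}$$
The centers are distinct by Lemma 3. Put
$$e_{kl}=\frac{c_l-c_k}{\|c_l-c_k\|},\qquad V_0=\operatorname{span}\{e_{kl}:k\ne l\},$$
and note that $\dim V_0\le K-1$.

### 2.2 From Rank to Risk

The following is Theorem 11 (ii) of Maurer (2008), applied to a ball.

**Theorem 4** *Let $\psi\ge1_{(-\infty,0]}$ have Lipschitz constant $1/\gamma_0$, and let $B,\delta>0$. With probability at least $1-\delta$, every $T$ with $\|T^*T\|_2\le B$ satisfies*
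$$R(T)\le\frac1m\sum_{i=1}^m\psi\left(r_i\left(1-\|Tx_i-Tx_i'\|^2\right)\right)+\frac{2B}{\gamma_0\sqrt m}+\sqrt{\frac{\ln(1/\delta)}{2m}}.$$

Integration over $\delta$ shows that, for any learner confined to this ball, the expected risk exceeds the expected empirical term by at most $(2B/\gamma_0+1)/\sqrt m$.

**Lemma 5** *Fix $s'>1$ and put $\gamma_0=(s'-1)/(s'+1)$. Suppose that the system of every task in $\mathcal T_K$ is mapped to an $s'$-system by some operator $U$ with rank at most $d$ and $\|U\|_\infty^2\le2$. Then $d(K)\le d$ for $\gamma'\le\gamma_0$, and $m(K)=O(d)$.*

**Proof** The operator $T'=\sqrt{(1-\gamma_0)/(1-\gamma)}\,UT$ separates the task with margin $\gamma_0$. It has rank at most $d$, and
$$\|T'^*T'\|_2\le B:=2L^2\sqrt d/(1-\gamma).$$
Let the learner return $A^{1/2}$, where $A$ is the positive operator of least Hilbert-Schmidt norm such that $r_i(1-\langle A(x_i-x_i'),x_i-x_i'\rangle)\ge\gamma_0$ for all $i$. These constraints define a closed convex set containing $T'^*T'$, so $A$ exists and $\|A\|_2\le B$. For the hinge loss $\psi(t)=\max\{0,1-t/\gamma_0\}$ the empirical term in Theorem 4 vanishes. The expected risk is therefore at most $(2B/\gamma_0+1)/\sqrt m$. ■

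Projections do not increase diameters, so for $U=P_V$ only the distances across categories need to be checked.

## 3. Separating Operators of Low Rank

Throughout this section we fix an $s$-system.

### 3.1 Nearest Points

**Proposition 6** *(i) If $s>2$, a projection of rank at most $\binom K2$ maps the system to an $(s-1)$-system.*

*(ii) If $K=2$ and $s>3/2$, an operator of rank one and norm at most $\sqrt2$ maps it to an $(s-1/2)$-system.*

**Proof** For (i), project onto the span of the $n_{kl}$ and use (3).

For (ii), let $p,q$ be the nearest pair, $n=n_{12}$ and $v=\min\{v(p),v(q)\}$. By Lemma 3,
$$-\sqrt{1-v}\le\langle x-p,n\rangle\le0\le\langle y-q,n\rangle\le\sqrt{1-v}\qquad(x\in D_1,\ y\in D_2).$$
Moreover $\|p-q\|^2\ge s-\frac12-v\ge(s-\frac12)(1-v)$. So $U=Q_n/\sqrt{1-v}$ is as required. ■

### 3.2 Centers and the Golden Ratio

Two points from different categories can be close in the direction $e_{kl}$ only if they lean towards each other's centers, or if the centers are themselves close. The inequalities (4) limit both possibilities.

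**Lemma 7** *Let $x\in D_k$, $y\in D_l$, $k\ne l$ and $e=e_{kl}$. Write*
$$x=c_k+ae+\xi,\qquad y=c_l-be+\zeta,\qquad\xi,\zeta\perp e,$$
*and put $w=\langle y-x,e\rangle$. Then $w>0$ and*
$$\varphi^2(w^2-1)\ge\sqrt5\,(s-\varphi^2)+(a+b-w/\varphi)^2+(a-b)^2+\|\xi+\zeta\|^2.$$

**Proof** Put $t=a+b$ and $\ell=\|c_l-c_k\|=w+t$. By (4),
$$s-\tfrac12\le\|x-c_l\|^2=\ell^2-2\ell a+\|x-c_k\|^2\le\ell(\ell-2a)+\tfrac12.$$
The same holds with $b$ in place of $a$. Averaging gives
$$s-1\le\ell w=w^2+wt, \tag{5}$$
so $w>0$. Next, $\|\xi\|^2\le\frac12-a^2$ and $\|\zeta\|^2\le\frac12-b^2$. With $\Gamma=(a-b)^2+\|\xi+\zeta\|^2$, the parallelogram law gives
$$s\le w^2+\|\xi-\zeta\|^2\le w^2+2-t^2-\Gamma. \tag{6}$$
Add twice (5) to $\varphi$ times (6), and use $2wt-\varphi t^2=w^2/\varphi-\varphi(t-w/\varphi)^2$ and $2+\varphi+1/\varphi=\varphi^3$. This yields
$$(2+\varphi)s-2-2\varphi\le\varphi^3w^2-\varphi\left[(t-w/\varphi)^2+\Gamma\right].$$
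The left side equals $\varphi^3+\sqrt5\,\varphi\,(s-\varphi^2)$. Now divide by $\varphi$. ■

**Corollary 8** *If $s>\varphi^2$, then $P_{V_0}$, which has rank at most $K-1$, maps the system to an $s'$-system with $s'=1+\sqrt5\,(s/\varphi^2-1)>1$.*

### 3.3 A Greedy Construction

For $2<s\le\varphi^2$ we enlarge $V_0$ wherever it fails. Fix $0<\eta\le s-2$, and start with $V=V_0$ and the empty graph on $\{1,\dots,K\}$. Repeat the following steps for as long as possible.

1. Find $k\ne l$, $x_{kl}\in D_k$ and $x_{lk}\in D_l$ such that $z_{kl}=x_{lk}-x_{kl}$ has $\|P_Vz_{kl}\|^2<1+\eta$.
2. Add the edge $kl$ to the graph and record $g_{kl}=-g_{lk}=z_{kl}-P_Vz_{kl}$.
3. Adjoin $z_{kl}$ and $n_{kl}$ to $V$.

By (3) no edge is chosen twice. The process therefore ends with a simple graph, with edge set $E$, and a projection $P_V$ of rank at most $K-1+2|E|$ which maps the system to a $(1+\eta)$-system. It remains to count the edges.

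By construction, the vectors $g_{kl}$ of different edges are orthogonal to each other and to $V_0$. Also
$$\|z_{kl}-g_{kl}\|^2\le1+\eta,\qquad\|g_{kl}\|^2\le2. \tag{7}$$
The second bound holds because $g_{kl}$ is a projection of $(x_{lk}-c_l)-(x_{kl}-c_k)$.

**Proposition 9** *Let $s>5/2$. Choose $\eta\in(0,1/2]$ and an integer $t\ge2$ with*
$$\left(\sqrt{1+\eta}+2/\sqrt t\right)^2<(6s-8)/7.$$
*Then $|E|=O(K^{2-1/t})$.*

**Proof** A graph on $K$ vertices which contains no complete bipartite graph with $t$ vertices on each side has $O(K^{2-1/t})$ edges (Kővári et al., 1954). Suppose then that such a subgraph exists, with sides $I$ and $I'$.

Give $I\times I'$ the uniform distribution, and use the $L_2$-norm for $H$-valued functions of $(k,l)\in I\times I'$. Each such function has the orthogonal decomposition $F=F_0+F_1+F_2+F_3$, where
$$F_0=\mathbb EF,\qquad F_1=\mathbb E[F\mid k]-F_0,\qquad F_2=\mathbb E[F\mid l]-F_0.$$
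Apply this to $X(k,l)=x_{kl}$, $Y(k,l)=x_{lk}$ and $Z=Y-X$, and put
$$W=\|Z_0\|^2+\|Z_1\|^2+\|Z_2\|^2,\qquad u=\|X_2\|^2+\|Y_1\|^2.$$
For fixed $k$ the values of $X$ lie in $D_k$, so $\|X_2\|^2+\|X_3\|^2\le1/2$. Likewise $\|Y_1\|^2+\|Y_3\|^2\le1/2$. Hence $\|X_3\|^2+\|Y_3\|^2\le1-u$, and
$$s\le\|Z\|^2=W+\|Y_3-X_3\|^2\le W+2(1-u). \tag{8}$$

Now let $k'$ be an independent copy of $k$. The points $X(k',l)$ and $Y(k,l)$ lie in different sets of the system and are independent given $l$. By (2),
$$s\le\|Z_0\|^2+\|Z_2\|^2+\|X_1\|^2+\|Y_1\|^2+1-u.$$
Since $\|X_1\|^2=\|Y_1-Z_1\|^2\le\frac32\|Z_1\|^2+3\|Y_1\|^2$, we obtain
$$s\le W+\tfrac12\|Z_1\|^2+4\|Y_1\|^2+1-u. \tag{9}$$
Exchanging the two sides gives
$$s\le W+\tfrac12\|Z_2\|^2+4\|X_2\|^2+1-u. \tag{10}$$
In the sum of (8), (9) and (10) the quantity $u$ cancels, and we get $3s\le\frac72W+4$. Thus $W\ge(6s-8)/7$.

On the other hand, the values of $G(k,l)=g_{kl}$ are orthogonal, so by (7) every row or column average of $G$ has squared norm at most $2/t$. Hence $\|G_0+G_1+G_2\|^2\le4/t$, and
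$$\sqrt W\le\|Z-G\|+\|G_0+G_1+G_2\|\le\sqrt{1+\eta}+2/\sqrt t.$$
This contradicts the choice of $\eta$ and $t$. ■

### 3.4 The Neighborhood of the Golden Ratio

When $s$ is close to $\varphi^2$, every edge nearly attains equality in Lemma 7. This constrains the angles between edges.

**Lemma 10** *There are absolute constants $\eta_0\in(0,1/4]$ and $C$ with the following property. If $\eta\le\eta_0$ and $s\ge\varphi^2-\eta$, then $1\le\|c_k-c_l\|\le2$ for every edge $kl$, and $\langle e_{kl},e_{kj}\rangle\le C\sqrt\eta$ for distinct edges $kl$ and $kj$.*

**Proof** Write $\approx$ for equality up to an error of norm $O(\sqrt\eta)$, with an absolute constant. Apply Lemma 7 to $x_{kl}$ and $x_{lk}$. Since $w=\langle z_{kl}-g_{kl},e_{kl}\rangle$, we have $w^2\le1+\eta$. It follows that $w^2=1+O(\eta)$ and that the three squares in Lemma 7 are $O(\eta)$. Thus $a\approx b\approx\beta$, $\xi\approx-\zeta$ and $\|c_k-c_l\|\approx\varphi$, which proves the first claim.

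Moreover $\zeta-\xi=z_{kl}-we_{kl}$, so
$$\|\zeta-\xi-g_{kl}\|^2=\|z_{kl}-g_{kl}\|^2-w^2=O(\eta).$$
Consequently
$$x_{kl}-c_k\approx\beta e_{kl}-\tfrac12g_{kl},\qquad x_{lk}-c_k\approx(1+\beta)e_{kl}+\tfrac12g_{kl},$$
and (4) gives $\frac14\|g_{kl}\|^2\le\frac12-\beta^2+O(\sqrt\eta)$. The same holds for the edge $kj$. Since $g_{kl}$ and $g_{kj}$ are orthogonal to each other and to $V_0$,
$$\varphi^2-\eta\le\|x_{lk}-x_{kj}\|^2\le(1+\beta)^2+\beta^2+(1-2\beta^2)-2\beta(1+\beta)\langle e_{kl},e_{kj}\rangle+O(\sqrt\eta).$$
The first three terms on the right add up to $\varphi^2$ by (1), and the second claim follows. ■

**Lemma 11** *Let $J\in\mathbb N$ and $t=32J^2$. Suppose that every edge has length $\|c_k-c_l\|\in[1,2]$, and that $\langle e_{kl},e_{kj}\rangle\le1/t$ for distinct edges $kl,kj$. Then $|E|\le2tK^{1+1/J}$. If the set of centers has diameter at most $2J$, then $|E|\le tK$.*

**Proof** Assume $E\ne\emptyset$. Repeatedly deleting vertices of degree less than $|E|/K$ leaves a nonempty subgraph of minimum degree $\Delta\ge|E|/K$. Work in this subgraph and fix a vertex $o$.

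Call a neighbor $l$ of $k$ *inward* if $\|c_l-c_o\|\le\|c_k-c_o\|$. Expanding the squares shows that then $\langle e_{kl},c_o-c_k\rangle\ge1/2$. Suppose that $\|c_k-c_o\|\le2J$ and that $k$ has $n\ge1$ inward neighbors. The average $\bar e$ of their vectors $e_{kl}$ satisfies
$$\frac2t=\frac1{(4J)^2}\le\|\bar e\|^2\le\frac1n+\frac1t,$$
so $n\le t$. Applied to a vertex farthest from $o$, this proves the second assertion.

For the first we may assume $\Delta>t$. There are at least $(\Delta-t)^J$ walks of $J$ steps from $o$ along which the distance from $c_o$ strictly increases. Traced backwards, such a walk always moves to an inward neighbor, so at most $t^J$ of them end at any given vertex. Hence $(\Delta-t)^J\le Kt^J$, and $\Delta\le2tK^{1/J}$. ■

**Corollary 12** *For every $J\in\mathbb N$ there is $\eta_J>0$ such that, if $s\ge\varphi^2-\eta_J$, a projection of rank at most $129J^2K^{1+1/J}$ maps the system to a $(1+\eta_J)$-system. If $\bigcup_kD_k$ has diameter at most $2J$, rank $129J^2K$ suffices.*

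**Proof** Run the greedy construction with $\eta_J=\min\{\eta_0,(32CJ^2)^{-2}\}$ and apply Lemmas 10 and 11. ■

## 4. Lower Bounds

An operator judges a pair by its difference vector alone. We construct many vectors, each of which can be the difference of either a similar or a dissimilar pair, independently of the others.

### 4.1 Patterns

**Definition 13** *A pattern for $s$, of size $N$ and radius $R_0$, consists of a number $h\in(0,s]$ with $1+2h\ge s$, and labeled points $x_1,y_1,\dots,x_N,y_N\in H$ of norm at most $R_0$, not necessarily distinct, such that*

*(a) $\|x_i-y_i\|=1$, and $x_i$ and $y_i$ have different labels;*

*(b) two points with different indices have squared distance at most $1-h$ if their labels agree, and at least $s-h$ otherwise.*

We will use the following rescaling. Suppose that sets $A_1,\dots,A_K$ lie in the ball of radius $\lambda/2$ about the origin, and that a projection $P$ maps them to an $s$-system. Then $\lambda\sqrt{1-\gamma}\,P$ separates the sets $A_k/\lambda$ with margin $\gamma$, so they form a task in $\mathcal T_K$ if $L\ge\lambda$.

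**Lemma 14** *If there is a pattern of size $N$ and radius $R_0$ with at most $K-1$ labels, and $L\ge\lambda:=2R_0+4\sqrt s$, then*
$$d(K)\ge\frac{\gamma'^2}{2s}\,N,\qquad m(K)\ge(1-2\epsilon)N.$$

**Proof** Choose orthonormal vectors $u_0,\dots,u_N$ orthogonal to the pattern, and let $F$ be the span of the pattern and $u_1,\dots,u_N$. Put
$$\tilde x_i=x_i+\sqrt{h/2}\,u_i,\qquad\tilde y_i=y_i-\sqrt{h/2}\,u_i,\qquad z_i=\tilde x_i-\tilde y_i.$$
Then $\|z_i\|^2=1+2h\ge s$, and squared distances between points of different indices have increased by exactly $h$. Grouped by their labels, the new points thus form an $s$-system in $F$. It remains an $s$-system if we add the ball
$$D_K=\sqrt s\,u_0+\{v\in F:\|v\|\le1/2\}.$$
All points used in this proof have norm at most $\lambda/2$.

*Rank.* Suppose that $T'$ separates the rescaled system with margin $\gamma'$, and let $A$ be the restriction of $T'/\lambda$ to $F$. The category $D_K$ forces $\|A\|_\infty\le\sqrt{1-\gamma'}$. Therefore
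$$\sqrt{1+\gamma'}\le\|Az_i\|\le\sqrt{1-\gamma'}+\sqrt{2h}\,\|Au_i\|,$$
which gives $\|Au_i\|^2\ge\gamma'^2/(2h)$. Since $A$ is a contraction,
$$\operatorname{rank}A\ge\|A\|_2^2\ge N\gamma'^2/(2s).$$

*Sample complexity.* For $\sigma\in\{-1,1\}^N$, let the oracle $\rho_\sigma$ choose $i$ uniformly and return, up to rescaling,
$$(\tilde x_i,\ \tilde y_i,\ -1)\ \text{ if }\sigma_i=-1,\qquad\left(\sqrt s\,u_0+\tfrac12z_i,\ \sqrt s\,u_0-\tfrac12z_i,\ 1\right)\ \text{ if }\sigma_i=1.$$
Points of the first kind keep their labels, and points of the second kind form category $K$. The projection with kernel $\operatorname{span}\{u_i:\sigma_i=1\}$ fixes the former and maps the latter into $D_K$. So $\rho_\sigma$ is an oracle of a task in $\mathcal T_K$.

Now draw $\sigma$ uniformly. With probability at least $1-m/N$ the index $i$ of a test pair does not occur in the sample, and $\sigma_i$ is then a fair coin independent of the returned operator. The difference of the pair is $z_i/\lambda$ for either value of $\sigma_i$, so the operator errs with conditional probability at least $1/2$. For some $\sigma$ the expected risk is thus at least $(1-m/N)/2$. ■

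### 4.2 Constructions

Equality in Lemmas 7 and 10 suggests what an extremal pattern should look like. The points should lean towards other centers by the amount $\beta$, along edges which meet at nearly right angles. The next lemma supplies a graph with many such edges.

**Lemma 15** *For $\theta\in(0,1)$ there are $M,\alpha,c>0$ with the following property. For every $K\ge2$ there is a graph with at most $K$ vertices and at least $cK^{1+\alpha}$ edges, and there are points $p_k$ of norm at most $\sqrt M$, whose squared distances $\delta_{kl}=\|p_k-p_l\|^2$ satisfy*

- *$\delta_{kl}=1$ for every edge;*
- *$\delta_{kl}\ge1-\theta$ for all $k\ne l$;*
- *$2-\theta\le\delta_{kl}\le2$ if $k\ne l$ have a common neighbor.*

**Proof** Choose an integer $M$ with $M^{\theta/2}\ge4$, and put $q_n=2^{-Mn}\binom{Mn}{n}$. Let $n$ be the least nonnegative integer such that
$$12Kq_n2^{-\theta n}\le1. \tag{11}$$
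Then $n\ge1$. Minimality and $q_n\ge2^{-M}q_{n-1}$ give $Kq_n\ge2^{\theta n}/(24\cdot2^M)$. From (11) and $q_n\ge2^{-Mn}$ we get $K\le2^{(M+1)n}$. With $\alpha=\theta/(M+1)$ it follows that
$$Kq_n\ge K^\alpha/(24\cdot2^M).$$

Draw $K$ independent uniform words from $\{0,1\}^{Mn}$. Join two of them if their Hamming distance is exactly $n$ and no third word is

(A) at distance less than $(1-\theta)n$ from one of them, or

(B) at distance $n$ from one of them and less than $(2-\theta)n$ from the other.

Condition on two words at distance $n$ and consider a third. For $i\le n$ we have $\binom{Mn}{i-1}\le\frac12\binom{Mn}i$, so (A) has probability at most $4q_n2^{-\theta n}$. Event (B) requires a uniform $n$-element set of coordinates to meet a fixed $n$-element set in more than $\theta n/2$ places. By a union bound over subsets of the fixed set, this has probability at most $2^nM^{-\theta n/2}\le2^{-n}$. So (B) has probability at most $2q_n2^{-n}$.

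By (11) the two words are joined with conditional probability at least $1/2$. Some outcome therefore has at least $\frac12\binom K2q_n\ge cK^{1+\alpha}$ edges. Delete the isolated vertices and divide the remaining words by $\sqrt n$. The lower bounds on $\delta_{kl}$ follow from the absence of (A) and (B), and the upper bound from the triangle inequality for the Hamming distance. ■

**Proposition 16** *The following patterns exist, with radius depending only on $s$.*

*(i) For $s\le2$: two labels and arbitrary size.*

*(ii) For $s\le5/2$: $K$ labels and size $\binom K2$.*

*(iii) For $s<\varphi^2$: at most $K$ labels and size at least $cK^{1+\alpha}$, where $K\ge2$ and $c,\alpha>0$ depend only on $s$.*

*(iv) For every $s$: $2N$ labels and size $N$.*

**Proof** For (i) and (iv), let $x_i=0$ and $y_i=e$ for all $i$, where $e$ is a unit vector. In (i) give one label to all $x_i$ and the other to all $y_i$, and take $h=1$. In (iv) make all labels distinct and take $h=s$.

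In the other two cases the indices are the edges $kl$ of a graph. The pair belonging to an edge is $(x_{kl},x_{lk})$, and $x_{kl}$ has label $k$.

For (ii) take the complete graph, orthonormal vectors $f_k$, and
$$x_{kl}=(3f_k+f_l)/\sqrt8,\qquad h=3/4.$$
Then $\|x_{kl}-x_{lk}\|=1$ and $1+2h=5/2$. Points with the same label have squared distance $1/4=1-h$. Points with different labels and different edges have squared distance $14/8$, $18/8$ or $20/8$, and each of these is at least $5/2-h$.

For (iii) write $s=\varphi^2(1-\theta)$, take the graph of Lemma 15, and set
$$x_{kl}=(1+\beta)p_k+\beta p_l,\qquad h=1-2\beta^2.$$
Then $x_{kl}-x_{lk}=p_k-p_l$ is a unit vector, and $1+2h=\varphi^2$ by (1). Points with the same label satisfy $\|x_{kl}-x_{kj}\|^2=\beta^2\delta_{lj}\le1-h$.

Now let $kl$ and $k'l'$ be different edges with $k\ne k'$. Expansion gives
$$\|x_{kl}-x_{k'l'}\|^2=(1+\beta)^2\delta_{kk'}+\beta^2\delta_{ll'}+\beta(1+\beta)(\delta_{kl'}+\delta_{k'l}-2). \tag{12}$$
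We must show that this is at least
$$s-h=(1+\beta)^2+\beta^2-(1+2\beta)^2\theta.$$
If $l=l'$, then (12) is at least $(1+\beta)^2(2-\theta)$, which is enough. If $l\ne l'$, then $\delta_{kk'},\delta_{ll'}\ge1-\theta$, and it suffices to check that $\delta_{kl'}+\delta_{k'l}\ge2-2\theta$. This is clear if $k\ne l'$ and $k'\ne l$. If $k=l'$, then $k'$ and $l$ are distinct neighbors of $k$, so $\delta_{k'l}\ge2-\theta$. The case $k'=l$ is symmetric. ■

### 4.3 Two Categories and the Proof of Theorem 1

**Proposition 17** *If $s\le3/2$ and $L\ge2$, then $m(2)=\infty$.*

**Proof** Take orthonormal vectors $e,u_1,u_1',\dots,u_N,u_N'$ and $\sigma\in\{-1,1\}^N$. Define the $i$-th pair as follows.

- If $\sigma_i=-1$, it is $(e+u_i,\ u_i')/\sqrt2$, with its points in categories 2 and 1 respectively.
- If $\sigma_i=1$, it is $(u_i,\ u_i'-e)/\sqrt2$, with both points in category 1.

Apply the projection with kernel $\operatorname{span}\{u_i':\sigma_i=1\}$. Both categories then have diameter at most 1, and the squared distances between them are $3/2$ or $5/2$. Rescaling with $\lambda=2$ gives a task in $\mathcal T_2$.

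The difference of the $i$-th pair does not depend on $\sigma_i$. The argument of Lemma 14 therefore gives $m(2)\ge(1-2\epsilon)N$ for every $N$. ■

**Proof of Theorem 1** The four lower bounds follow from Lemma 14 and the corresponding parts of Proposition 16. The upper bounds follow from Lemma 5, combined with

- Proposition 6 (i), for $s>2$;
- Proposition 9, for $s>5/2$;
- the first part of Corollary 12, which shows that $\alpha_2\to0$;
- the second part of Corollary 12 with $2J\ge L/\sqrt{1-\gamma}$, for $s=\varphi^2$;
- Corollary 8, for $s>\varphi^2$.

Propositions 6 (ii) and 17 settle the case $K=2$. ■

## 5. General Hypotheses and Independent Inputs

### 5.1 Learning Without an Operator

The next result combines the perceptron bound (Novikoff, 1962) with sample compression (Littlestone and Warmuth, 1986). The argument is standard, and we make no claim of computational efficiency.

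**Proposition 18** *Suppose that the learner may return any function $f:\mathcal X^2\to\{-1,1\}$, with risk $\Pr\{f(x,x')\ne r\}$. For every $\gamma\in(0,1)$, the sample complexity on $\mathcal T_K$ is $O(K\log K)$. If $L\ge3$, it is also $\Omega(K)$.*

**Proof** The learner chooses a labeling of the $2m$ sample points which agrees with the $r_i$ and defines a task in $\mathcal T_K$. The true labeling shows that one exists. Let $T$ be an operator as in Assumption 1 for the chosen task.

Write $\hat x=(x,1)\in H\oplus\mathbb R$. For each label in use, pick a point $a_k$ with that label and put $W_k^\circ=(2T^*Ta_k,-\|Ta_k\|^2)$, so that
$$\langle W_k^\circ,\hat x\rangle=\|Tx\|^2-\|Tx-Ta_k\|^2.$$
For unused labels put $W_k^\circ=(0,-2)$. Then $\sum_k\|W_k^\circ\|^2=O(K)$, and $\langle W_k^\circ-W_l^\circ,\hat x\rangle\ge2\gamma$ whenever $x$ has label $k\ne l$.

Start from $W_1=\dots=W_K=0$. While some sample point $x$ of label $k$ has $\langle W_k-W_l,\hat x\rangle\le0$ for some $l\ne k$, add $\hat x$ to $W_k$ and subtract it from $W_l$. Each update increases $\sum_k\langle W_k,W_k^\circ\rangle$ by at least $2\gamma$ and $\sum_k\|W_k\|^2$ by at most $5/2$. By the Cauchy-Schwarz inequality there are at most $n=O(K)$ updates. Declare two inputs similar if they have the same value of $\arg\max_k\langle W_k,\hat x\rangle$, with ties broken by the least index.

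This rule makes no error on the sample. It is determined by a list of at most $n$ updates, each given by a position in the sample and two labels. For a fixed list the rule is independent of at least $m-n$ triplets. The probability that the output has risk above $\epsilon/2$ is thus at most $(2mK^2+1)^ne^{-\epsilon(m-n)/2}$, which is below $\epsilon/2$ for some $m=O(K\log K)$.

For the lower bound take orthonormal $u_1,\dots,u_{K-1}$, and let the oracle return $(0,u_i/2,\sigma_i)$ for uniform $i$. Each point $u_i/2$ with $\sigma_i=-1$ forms its own category, and the other points share the category of $0$. This task is separated by $2\sqrt{1+\gamma}$ times the projection onto $\operatorname{span}\{u_i:\sigma_i=-1\}$. For uniform $\sigma$ the unseen signs are fair coins, so $m\ge(1-2\epsilon)(K-1)$ is necessary. ■

### 5.2 Canonical Oracles

Following Maurer (2008, Section 5.1), call an oracle *canonical* if its two inputs are independent and identically distributed. Such an oracle cannot concentrate on exceptional pairs. This removes the two upper thresholds, but not the first.

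**Theorem 19** *Let $K\ge3$ and $L\ge4$, and consider canonical oracles of tasks in $\mathcal T_K$.*

*(i) If $\gamma\le1/3$, every learner which returns an operator has worst-case expected risk at least $1/8$, at every sample size.*

*(ii) If $\gamma>1/3$, then for every oracle and $j\in\mathbb N$ some operator of rank at most $K-1+j$ has risk at most $4/(j(s-2)^2)$. An operator of expected risk at most $\epsilon$ can be learned from $O(K)$ pairs.*

**Proof** (i) Let $N$ be even, take orthonormal $e,u_0,\dots,u_N$, and let $\pi_i\in\{0,1\}$ be the parity of $i$. Given $\sigma\in\{-1,1\}^N$, define the $i$-th point as follows.

- If $\sigma_i=-1$, it is $\pi_ie+u_i/\sqrt2$, in category $1+\pi_i$.
- If $\sigma_i=1$, it is $\pi_ie+u_i/\sqrt2+\sqrt2\,u_0$, in category 3.

The projection with kernel $\operatorname{span}\{u_i:\sigma_i=1\}$ maps these categories to a 2-system. Rescale with $\lambda=4$, draw the inputs uniformly from the $N$ points, and let $\sigma$ be uniform.

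With probability at least $1/2-4m/N$, the two indices of a test pair have different parities and neither occurs in the sample. Their signs are then both $1$, or both $-1$, with probability $1/4$ each. The pair is similar in the first case and dissimilar in the second, and its difference is the same in both. The expected risk is therefore at least $1/8-m/N$. Let $N\to\infty$.

(ii) Pass to the $s$-system. Let $X,X'$ be the images of the two inputs, and let $\xi,\xi'$ be their displacements from their respective centers. The operator $\Sigma=\mathbb EQ_\xi$ has trace at most $1/2$. Denote its eigenvalues by $\mu_1\ge\mu_2\ge\cdots$. Let $V$ be spanned by $V_0$ and the first $j$ eigenvectors, and let $P^\perp$ be the projection onto $V^\perp$. By independence,
$$\mathbb E\langle P^\perp\xi,P^\perp\xi'\rangle^2=\|P^\perp\Sigma P^\perp\|_2^2\le\sum_{i>j}\mu_i^2\le\frac1{4j}.$$
For a dissimilar pair,
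$$\|P_V(X-X')\|^2\ge s-\|P^\perp(\xi-\xi')\|^2\ge s-1-2\left|\langle P^\perp\xi,P^\perp\xi'\rangle\right|.$$
By Markov's inequality the right side is at least $s/2$, except with probability $4/(j(s-2)^2)$.

Define $T'$, $\gamma_0$ and $B$ as in Lemma 5, with $U=P_V$, $s'=s/2$ and $d=K-1+j$. Then $T'$ has margin $\gamma_0$ outside the exceptional event, which proves the first claim.

For the second, minimize the empirical term of Theorem 4 over $\|T^*T\|_2\le B$, with the hinge loss truncated at 1. Comparison with $T'$ bounds the expected risk by
$$\frac4{j(s-2)^2}+\frac{2B/\gamma_0+1}{\sqrt m}.$$
Choose $j$ so that the first term is at most $\epsilon/2$. Since $B^2=O(K+j)$, the claim follows. ■

## 6. Related Work

The framework and the risk bound used here are those of Maurer (2008). Cao et al. (2016) give bounds for other matrix norms, and Jain et al. (2017) treat metrics which are assumed to be sparse or of low rank. The closest statistical work is that of Verma and Branson (2015). Under a bound on the operator norm alone, they obtain sample sizes which grow with the input dimension, together with lower bounds for noisy two-class problems. Their dimension-free bounds require control of the Frobenius norm. Theorem 1 shows when the categories themselves supply this control, and its lower bounds hold for noiseless tasks and all operator-valued learners.

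Bar-Hillel and Weinshall (2003) show that learning a partition from labeled pairs has about the same sample complexity as the corresponding multiclass problem. Proposition 18 is a margin version of this principle, and Theorem 1 shows that it fails for distance thresholds when $\gamma<1/\sqrt5$. That a restriction on the form of the hypothesis can be costly is known for multiclass problems (Daniely and Shalev-Shwartz, 2014) and partial concept classes (Alon et al., 2021). Arvanitakis et al. (2026) obtain optimal dimension-free bounds for triplet comparisons on a finite set of items, which are linear in the number of items at every fixed margin. Ashlagi et al. (2026) find a sharp margin threshold for learnability in general metric spaces. The thresholds found here occur within Hilbert space, for tasks which are always learnable by other means.

On the geometric side, separation by a single threshold is the strict threshold separation of Balcan et al. (2008). Bandeira et al. (2014) study random projections which keep convex classes disjoint. Disjointness is a weaker requirement: by (3), rank $\binom K2$ achieves it at every positive margin. Jiang et al. (2024) use random maps to approximate the $k$-center objective, with a target dimension that depends on the point set. We know of no earlier result identifying the thresholds of Theorem 1.

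Several tools are borrowed. Greedy enlargement by a violating point is familiar from core-sets (Bădoiu et al., 2002), and the decomposition in Proposition 9 is the two-way analysis of variance. Lemma 15 is proved by random coding with deletion. Related configurations appear as packings with large kissing numbers (Alon, 1997) and in the dense bipartite constructions of Karthik and Manurangsi (2020).

## 7. Conclusion

The fact that a similarity comes from $K\ge3$ categories guarantees a representation of bounded rank exactly when the margin exceeds $1/3$. Rank and sample complexity become subquadratic in $K$ exactly when it exceeds $3/7$, and linear exactly when it reaches $1/\sqrt5$.

The main open question is the order of growth between $3/7$ and $1/\sqrt5$. The exponent tends to 1 at the right end of this interval, but we do not know whether it tends to 2 at the left end. Our results also concern the existence of operators of low rank and the risk of the minimum-norm solution. They do not bound the rank of that solution itself.

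## Appendix A. Notation Table

| Notation | Meaning | Section |
|---|---|---|
| $\mathcal T_K$ | tasks separated with margin $\gamma$ and norm at most $L$ | 1.1 |
| $d(K)$, $m(K)$ | required rank and number of pairs | 1.1 |
| $s$ | $(1+\gamma)/(1-\gamma)$ | 1.2 |
| $\varphi$, $\beta$ | $(1+\sqrt5)/2$ and $1/(2\varphi)$ | 1.2, 2 |
| $D_k$, $c_k$ | sets of an $s$-system and their centers | 2.1 |
| $n_{kl}$, $e_{kl}$ | unit vectors between nearest points and between centers | 2.1 |
| $V_0$ | span of the $e_{kl}$ | 2.1 |
| $E$, $g_{kl}$ | edges and residuals of the greedy construction | 3.3 |
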